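\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ind}{\mathbf{1}_{B<n}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{\huge SCSG for Policy Evaluation with a Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastically controlled stochastic gradient (SCSG) is a variance-reduced method that uses a mini-batch where SVRG uses the whole dataset. Peng, Touati, Vincent and Precup proved that, for policy evaluation with linear features, it converges linearly up to an error controlled by the batch size. We give a short, self-contained proof of their theorem by treating an entire epoch as one stochastic gradient step. The mean of this step can be computed exactly, and the triangle inequality bounds its size. Expanding one square then gives a contraction. The argument also removes the lower bound on the batch size and yields a smaller residual error, proportional to the step size.
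\end{abstract}

\section{Introduction}

A reinforcement learning agent that wants to improve its policy usually has to evaluate it first, that is, to estimate the long-term reward the policy collects from each state. With linear features and a fixed dataset, this task can be posed as a saddle-point problem with one summand per observed transition. \citet{du} proved that stochastic variance-reduced gradient (SVRG) \citep{svrg} solves this problem at a linear rate, at the price of reading all the data in every epoch.

\citet{peng} showed that a mini-batch is enough. They analyzed batching SVRG \citep{reza} and SCSG \citep{lei}, and their main result, Theorem 2 of their paper, concerns SCSG. Its difficulty is that one batch is reused throughout an epoch. The batch error is therefore correlated with the inner iterates, and each inner update is biased. Their proof follows this bias through the inner loop, applies a telescoping identity for geometric random variables, justifies that identity by a coupling with exact SVRG, and assembles a Lyapunov function from two quadratic forms.

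None of these steps is needed if the epoch is viewed from its starting point. At that point the batch gradient is unbiased, and the total displacement during the epoch depends linearly on it. Our contributions are as follows.
\begin{enumerate}
\item We prove the SCSG theorem of \citet{peng} from the first two moments of this displacement. The proof takes about a page (appendix \ref{app:scsg}). The spectral fact needed to state the theorem is proved as well (appendix \ref{app:spectrum}).
\item The same proof gives a stronger statement. It covers every batch size and improves both terms of the bound.
\item For completeness, we include a condensed proof of their other theorem, on batching SVRG. The SCSG proof does not use it.
\end{enumerate}

\section{BACKGROUND AND OBJECTIVE FUNCTION}

We are given $n$ transitions $(s_t,a_t,r_t,s_{t+1})$ of a Markov decision process run under a fixed policy, a discount factor $\gamma$, and a feature vector $\phi(s)\in\mathbb{R}^d$ for each state. The value of $s$ is modeled as $\theta^\top\phi(s)$. Put
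\[
\hat A_t=\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top,\qquad
\hat b_t=r_t\phi(s_t),\qquad
\hat C_t=\phi(s_t)\phi(s_t)^\top,
\]
and write $\hat A,\hat b,\hat C$ for the averages over $t\in[n]$. The empirical mean squared projected Bellman error is $\frac12(\hat A\theta-\hat b)^\top\hat C^{-1}(\hat A\theta-\hat b)$. Minimizing it amounts to solving
\begin{equation}\label{eq:saddle}
\min_\theta\max_\omega\ \langle \hat b-\hat A\theta,\omega\rangle-\tfrac12\,\omega^\top\hat C\omega .
\end{equation}

\begin{assumption}\label{ass}
The matrix $\hat A$ is invertible and $\hat C\succ0$.
\end{assumption}

The solution of \eqref{eq:saddle} is then $\theta^\star=\hat A^{-1}\hat b$, $\omega^\star=0$.

\section{EXISTING OPTIMIZATION ALGORITHMS}

The two algorithms of \citet{peng} descend in $\theta$ with step size $\sigma_\theta=\sigma>0$ and ascend in $\omega$ with step size $\sigma_\omega=\beta\sigma$. We describe them in the variable $z=(\theta,\omega/\sqrt\beta)$, using
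\[
G_t=\begin{pmatrix}0&-\sqrt\beta\hat A_t^\top\\ \sqrt\beta\hat A_t&\beta\hat C_t\end{pmatrix},
\qquad
g_t=\begin{pmatrix}0\\ \sqrt\beta\,\hat b_t\end{pmatrix}.
\]
Let $z_m=(\theta_m,\omega_m/\sqrt\beta)$ be the iterate after $m$ epochs. The next epoch draws a uniformly random subset $\B_m\subseteq[n]$ of a prescribed size and uniformly random indices $t_0,t_1,\ldots\in[n]$. Starting at $z_{m,0}=z_m$, it runs
\begin{equation}\label{eq:update}
z_{m,j+1}=z_{m,j}-\sigma\Big(G_{t_j}(z_{m,j}-z_m)+\frac1{|\B_m|}\sum_{t\in\B_m}(G_tz_m-g_t)\Big)
\end{equation}
for $K$ steps and returns $z_{m+1}=z_{m,K}$. All random draws are independent of each other and of $z_0$.

\paragraph{Batching SVRG:} The length $K$ is fixed, and the batch size may depend on $m$.

\paragraph{SCSG:} Every batch has the same size $B\in[n]$. The length $K$ is drawn afresh in each epoch from the geometric law $\Pr(K=j)=\frac1{B+1}\big(\frac B{B+1}\big)^j$, $j\ge0$. Summing a geometric series, and differentiating it at $q=1$, gives
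\begin{equation}\label{eq:geom}
\EX q^K=\frac1{1+B(1-q)}\quad(0\le q\le1),\qquad \EX K=B,\qquad \EX K^2=2B^2+B\le3B^2 .
\end{equation}

\section{CONVERGENCE ANALYSIS}

\subsection{Notation and Preliminaries}

Norms are Euclidean for vectors and spectral for matrices. Let $G$ and $g$ be the averages of the $G_t$ and the $g_t$. The point $z^\star=(\theta^\star,0)$ satisfies $Gz^\star=g$. Define
\[
\Delta_m=z_m-z^\star,\qquad
L_G^2=\Big\lVert\frac1n\sum_{t=1}^nG_t^\top G_t\Big\rVert,\qquad
\HH=\frac1n\sum_{t=1}^n\norm{G_tz^\star-g_t}^2 .
\]
As in \citet{du} and \citet{peng}, we take $\beta=8\lmax(\hat A^\top\hat C^{-1}\hat A)/\lmin(\hat C)$ throughout. The reason is the following known lemma, which we prove in appendix \ref{app:spectrum}.

\begin{lemma}[\citealp{du}]\label{lem:spectrum}
Under assumption \ref{ass}, $G=Q\Lambda Q^{-1}$ for a real matrix $Q$ and a diagonal matrix $\Lambda$ with positive diagonal entries $\lambda_1,\dots,\lambda_{2d}$.
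\end{lemma}

Fix any such $Q$. Write $\lmin,\lmax$ for the extreme eigenvalues of $G$, and let $\kappa(Q)=\norm Q\norm{Q^{-1}}$ and $\ell=\kappa(Q)L_G$. In the eigenbasis the data become
\[
T_t=Q^{-1}G_tQ,\qquad h_t=Q^{-1}(G_tz^\star-g_t).
\]
For a uniform index $t$ and a fixed vector $v$, the definitions give
\begin{equation}\label{eq:data}
\EX T_t=\Lambda,\qquad \EX h_t=0,\qquad
\EX\norm{T_tv}^2\le\ell^2\norm v^2,\qquad
\EX\norm{h_t}^2\le\norm{Q^{-1}}^2\HH .
\end{equation}
For the third relation, note that $\EX\norm{G_tQv}^2=(Qv)^\top\EX[G_t^\top G_t]\,Qv\le L_G^2\norm Q^2\norm v^2$.

\subsection{Convergence of Batching SVRG}

Let $e_m=(Gz_m-g)-\frac1{|\B_m|}\sum_{t\in\B_m}(G_tz_m-g_t)$ be the error of the batch gradient.

\begin{theorem}\label{thm:batch}
Under assumption \ref{ass}, batching SVRG with $\sigma=\lmin/(6\ell^2)$ and $K\ge2/(\sigma\lmin)$ satisfies
\[
\EX\norm{Q^{-1}\Delta_{m+1}}^2\le\frac23\EX\norm{Q^{-1}\Delta_m}^2+\frac{3}{2\lmin^2}\EX\norm{Q^{-1}e_m}^2 .
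\]
\end{theorem}

The proof is in appendix \ref{app:batch}. Theorem 1 of \citet{peng} has $2(1-\sigma\lmin)$ in place of $3/2$, and follows because $\sigma\lmin\le1/6$.

\subsection{Convergence of SCSG}

Our main result is the following.

\begin{theorem}\label{thm:scsg}
Under assumption \ref{ass}, run SCSG with any batch size $B\in[n]$ and with
\begin{equation}\label{eq:step}
\sigma\le\min\Big\{\frac{\lmin}{20\kappa(Q)^2L_G^2},\ \frac5{28B\lmax}\Big\}.
\end{equation}
Then for every $M\ge0$,
\begin{equation}\label{eq:main}
\EX\norm{\theta_M-\theta^\star}^2\le
(1-0.8\sigma B\lmin)^M\kappa(Q)^2\EX\norm{\Delta_0}^2+\frac{7.5\,\sigma\kappa(Q)^2\HH\,\ind}{\lmin}.
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch:}
Work in the eigenbasis. Let $x$ be the error at the start of an epoch, $\mu$ the batch gradient, $u$ the displacement over the whole epoch, and $\eta=\sigma B$. Each inner step applies a mean-square nonexpansive linear map to the current displacement and adds $-\sigma\mu$. Linearity and the triangle inequality give
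\[
x+\EX u=(I+\eta\Lambda)^{-1}x,\qquad \EX\norm u^2\le3\eta^2\EX\norm\mu^2 .
\]
Thus $u$ can play the role of the stochastic gradient step $-\eta\mu$, and it remains to expand $\EX\norm{x+u}^2$. Appendix \ref{app:scsg} gives the full proof.

\begin{corollary}[Theorem 2 of \citealp{peng}]\label{cor}
Under the hypotheses of theorem \ref{thm:scsg}, the output of $M\ge1$ epochs satisfies
\begin{equation}\label{eq:peng}
\EX\norm{\theta_M-\theta^\star}^2\le
\frac{(1+0.7\sigma B\lmax)\kappa(Q)^2}{(1+0.8\sigma B\lmin)^M}\EX\norm{\Delta_0}^2+\frac{60\kappa(Q)^2\HH\,\ind}{B\lmin^2}.
\end{equation}
The same right-hand side also bounds $\EX\norm{\theta_{M-1}-\theta^\star}^2$.
\end{corollary}

The corollary is derived in appendix \ref{app:cor}. \citet{peng} call their last iterate $\theta_{M-1}$, and the final sentence ensures that their statement is covered whichever way the epochs are numbered. Table \ref{tab} compares the two results.

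\begin{table}[ht]
\centering
\caption{Guarantees for SCSG under the step size condition \eqref{eq:step}.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & \citet{peng} & Theorem \ref{thm:scsg}\\
\hline
Batch size & $B\ge70\kappa(Q)^2L_G^2/\lmin^2$ & any\\
Factor per epoch & $(1+0.8\sigma B\lmin)^{-1}$ & $1-0.8\sigma B\lmin$\\
Coefficient of $\kappa(Q)^2\HH\,\ind$ & $60/(B\lmin^2)$ & $7.5\sigma/\lmin\le1.34/(B\lmin\lmax)$\\
\hline
\end{tabular}
\end{table}

\section{RELATED WORKS}

The closest work is \citet{peng}, which contains the only earlier proof of corollary \ref{cor} that we know of. It adapts the analysis of \citet{lei}, who introduced SCSG and the quantity $\HH$ for sums of smooth convex functions, and who obtained in that setting a residual error proportional to the step size. From these analyses we keep only the bound on the variance of a batch, which we prove where it is used. The eigenbasis of $G$ was brought to this problem by \citet{du}. Our proof of lemma \ref{lem:spectrum} uses the shifted symmetrization of \citet{liesen}. Appendix \ref{app:batch} is a shortened form of the argument of \citet{du} and \citet{peng}, and claims no new idea.

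The view of an epoch as a single step has precedents. For convex minimization with exact snapshot gradients, \citet{katyusha} showed that an SVRG epoch of geometric length satisfies the basic inequality of one long gradient step. He derives this by telescoping an inequality for the inner steps, whereas we compute moments directly. The recursion \eqref{eq:u} for the displacement is the stochastic Neumann series that \citet{lissa} use to apply an inverse Hessian. The fact that the mean of SVRG follows the deterministic iteration on a linear problem is used by \citet{jin}. Our last step is the usual analysis of stochastic gradient descent with the noise measured at the solution, as in \citet{moulines}. What we add is the observation that these two moments suffice for an inexact snapshot gradient, with no estimate of the bias of the inner updates.

Later analyses of variance-reduced policy evaluation include \citet{xu} and \citet{mustafin}, the latter with a better dependence on the conditioning. They treat temporal difference updates without a dual variable, and so concern different algorithms from \eqref{eq:update}.

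\section{CONCLUSION}

For linear policy evaluation, an epoch of SCSG can be analyzed like one mini-batch gradient step of length $\sigma B$. This gives a short proof of the theorem of \citet{peng} and explains its hypotheses. The bound on $\sigma B\lmax$ keeps the long step stable, the bound on $\sigma\ell^2/\lmin$ controls the sampling noise, and the lower bound on $B$ can be dropped.

\appendix

\section{PROOF OF LEMMA \ref{lem:spectrum}}\label{app:spectrum}

\begin{proof}
Let $\nu=\lmax(\hat A^\top\hat C^{-1}\hat A)>0$, so that $\beta\hat C\succeq8\nu I$. With $J=\operatorname{diag}(-I,I)$, the matrix
\[
S=J(G-4\nu I)=\begin{pmatrix}4\nu I&\sqrt\beta\hat A^\top\\ \sqrt\beta\hat A&\beta\hat C-4\nu I\end{pmatrix}
\]
is symmetric. Its lower right block is at least $\beta\hat C/2\succ0$, so the Schur complement of that block is at least $4\nu I-2\hat A^\top\hat C^{-1}\hat A\succ0$. Hence $S\succ0$, and $G-4\nu I=JS$ is similar to the symmetric matrix $S^{1/2}JS^{1/2}$. Therefore $G$ is diagonalizable over $\mathbb{R}$. Its eigenvalues are nonnegative because $G+G^\top\succeq0$, and nonzero because $\det G=\beta^d(\det\hat A)^2\ne0$.
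\end{proof}

\section{PROOF OF THEOREM \ref{thm:batch}}\label{app:batch}

\begin{proof}
Put $x_j=Q^{-1}(z_{m,j}-z^\star)$, $e=Q^{-1}e_m$, $D_j=\EX\norm{x_j}^2$, $R=\EX\norm e^2/\lmin^2$ and $p=\sigma\lmin$. Jensen's inequality and \eqref{eq:data} give $\lmax\le\ell$, so $p\le\sigma\lmax\le1/6$. The update \eqref{eq:update} reads
\[
x_{j+1}=\big[(I-\sigma\Lambda)x_j+\sigma e\big]-\sigma(T_{t_j}-\Lambda)(x_j-x_0).
\]
The bracket has norm at most $(1-p)\norm{x_j}+p\norm e/\lmin$. By convexity its second moment is at most $(1-p)D_j+pR$. The last term has mean zero given $x_0,x_j,e$, and its second moment is at most $\sigma^2\ell^2\EX\norm{x_j-x_0}^2\le\frac p3(D_j+D_0)$. Adding the two,
\[
D_{j+1}\le\big(1-\tfrac{2p}3\big)D_j+\tfrac{2p}3\big(\tfrac12D_0+\tfrac32R\big).
\]
With $q=(1-2p/3)^K\le\exp(-4/3)<1/3$, we conclude that $D_K\le qD_0+(1-q)(\frac12D_0+\frac32R)\le\frac23D_0+\frac32R$.
\end{proof}

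\section{PROOF OF THEOREM \ref{thm:scsg}}\label{app:scsg}

\begin{proof}
Write $\eta=\sigma B$ and $H=\norm{Q^{-1}}^2\HH\,\ind$. Consider one epoch and condition on its starting error $x=Q^{-1}\Delta_m$. By \eqref{eq:update}, the displacement $u_j=Q^{-1}(z_{m,j}-z_m)$ obeys
\begin{equation}\label{eq:u}
u_0=0,\qquad u_{j+1}=(I-\sigma T_{t_j})u_j-\sigma\mu,\qquad\text{where}\quad
\mu=\frac1B\sum_{t\in\B_m}(T_tx+h_t).
\end{equation}
We let this recursion run for all $j\ge0$. Then $t_j$ is independent of $u_j$, the length $K$ is independent of the whole sequence, and $Q^{-1}\Delta_{m+1}=x+u_K$.

\medskip\noindent\textbf{The batch gradient.}
By \eqref{eq:data}, $\EX\mu=\Lambda x$, and $\mu=\Lambda x$ if $B=n$. The vectors $\xi_t=T_tx+h_t-\Lambda x$ sum to zero, so $\sum_{t\ne t'}\langle\xi_t,\xi_{t'}\rangle=-\sum_t\norm{\xi_t}^2\le0$. All pairs of indices are equally likely to lie in the batch, so we may drop the cross terms in the variance of $\mu$. This variance is thus at most $\frac1B\EX\norm{\xi_t}^2\le\frac1B\EX\norm{T_tx+h_t}^2$, and \eqref{eq:data} gives
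\begin{equation}\label{eq:mu}
\EX\norm\mu^2\le\norm{\Lambda x}^2+\frac2B\big(\ell^2\norm x^2+H\big).
\end{equation}

\medskip\noindent\textbf{The size of the displacement.}
For every fixed $v$, \eqref{eq:data} and \eqref{eq:step} give
\[
\EX\norm{(I-\sigma T_t)v}^2\le(1-2\sigma\lmin+\sigma^2\ell^2)\norm v^2\le\norm v^2 .
\]
The triangle inequality in $L^2$, applied to \eqref{eq:u}, therefore yields
\[
(\EX\norm{u_{j+1}}^2)^{1/2}\le(\EX\norm{u_j}^2)^{1/2}+\sigma(\EX\norm\mu^2)^{1/2},
\]
whatever the correlation between $u_j$ and $\mu$. Hence $\EX\norm{u_j}^2\le j^2\sigma^2\EX\norm\mu^2$, and by \eqref{eq:geom},
\begin{equation}\label{eq:size}
\EX\norm{u_K}^2\le3\eta^2\EX\norm\mu^2 .
\end{equation}

\medskip\noindent\textbf{The mean of the displacement.}
Taking expectations in \eqref{eq:u} gives $x+\EX u_{j+1}=(I-\sigma\Lambda)(x+\EX u_j)$, so $x+\EX u_j=(I-\sigma\Lambda)^jx$. Now average over $K$, using \eqref{eq:geom} with $q=1-\sigma\lambda_i\in[0,1]$ in coordinate $i$. This gives $x+\EX u_K=(I+\eta\Lambda)^{-1}x$. Since $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$,
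\begin{equation}\label{eq:mean}
\langle x,\EX u_K\rangle\le-\eta\langle x,\Lambda x\rangle+\eta^2\norm{\Lambda x}^2 .
\end{equation}

\medskip\noindent\textbf{Expanding the square.}
By \eqref{eq:mu}, \eqref{eq:size}, \eqref{eq:mean} and $\eta^2/B=\eta\sigma$,
\begin{align*}
\EX\norm{x+u_K}^2
&=\norm x^2+2\langle x,\EX u_K\rangle+\EX\norm{u_K}^2\\
&\le\norm x^2-\eta\sum_i\Big(2-5\eta\lambda_i-\frac{6\sigma\ell^2}{\lambda_i}\Big)\lambda_ix_i^2+6\eta\sigma H\\
&\le(1-0.8\eta\lmin)\norm x^2+6\eta\sigma H ,
\end{align*}
because \eqref{eq:step} makes each parenthesis in the sum at least $2-\frac{25}{28}-\frac3{10}>0.8$. Remove the conditioning and iterate over $M$ epochs. As $0<0.8\eta\lmin<1$, we obtain
\[
\EX\norm{Q^{-1}\Delta_M}^2\le(1-0.8\eta\lmin)^M\EX\norm{Q^{-1}\Delta_0}^2+\frac{6\eta\sigma H}{0.8\eta\lmin}.
\]
Finally, $\norm{\theta_M-\theta^\star}\le\norm Q\norm{Q^{-1}\Delta_M}$ and $\norm{Q^{-1}\Delta_0}\le\norm{Q^{-1}}\norm{\Delta_0}$, which gives \eqref{eq:main}.
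\end{proof}

\section{PROOF OF COROLLARY \ref{cor}}\label{app:cor}

\begin{proof}
Each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:peng}, since $1-y\le(1+y)^{-1}$ for $y\ge0$ and $7.5\sigma\le75/(56B\lmax)\le60/(B\lmin)$.

For the claim about $\theta_{M-1}$, apply \eqref{eq:main} with $M-1$ epochs. The prefactor in \eqref{eq:peng} pays for the missing epoch provided that $0.7\lmax\ge0.8\lmin$. To check this, take $\nu$ as in appendix \ref{app:spectrum}. The diagonal blocks of $G^{-1}$ are $(\hat A^\top\hat C^{-1}\hat A)^{-1}$ and $0$, so
\[
2d\,\lmax\ge\tr G=\beta\tr\hat C\ge8\nu d,\qquad 2d/\lmin\ge\tr G^{-1}\ge d/\nu .
\]
Hence $\lmax\ge4\nu\ge2\lmin$.
\end{proof}

\end{document}
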